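\documentclass[a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}[section]
\numberwithin{equation}{section}

\newcommand{\mS}{\mathcal S}
\newcommand{\mU}{\mathcal U}
\newcommand{\mA}{\mathcal A}
\newcommand{\mR}{\mathcal R}
\newcommand{\mL}{\mathcal L}
\newcommand{\mF}{\mathcal F}
\newcommand{\x}{{\bf x}}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\TT}{\mathbb T}
\newcommand{\DD}{\mathbb D}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[Multilevel SHM for random targets]{Rigidity of Multilevel Selective Harmonic Modulation for Random Targets on Consecutive Odd Harmonics}
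\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the \textit{Selective Harmonic Modulation} (SHM) problem at a typical point of its solvable set. We prescribe the $N=2n$ sine and cosine coefficients of the first $n$ odd harmonics, and draw the target uniformly among those reached by signals bounded by one. We show that such a target almost determines the signal. With high probability, the set of all the signals that realize it has $L^1$-diameter $N^{-\sigma+o(1)}$, where $\sigma=3/2-\sqrt2$. In particular, every solution is close to a bi-level one. For any fixed set of $L$ levels, the expected minimal number of switches of a staircase solution is $(L-1)N-O(N^{1-\sigma})$. For equally spaced levels, each staircase waveform with $N$ switches solves exactly the fraction $(L-1)^{-N}$ of the targets. The proofs use Schur's algorithm to write the modulus of a switching function in terms of a product of independent factors. The exponent of the diameter is shown to be sharp by means of a two-weight inequality.
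\end{abstract}

\maketitle

\section{Introduction and motivations}

In Selective Harmonic Modulation (SHM), a power converter with $L$ voltage levels has to produce a step signal with $N$ prescribed Fourier coefficients. The usual procedure fixes the \textit{waveform}, that is, the list of levels visited, and solves for the \textit{switching angles}. Biccari, Esteve-Yag\"ue and Oroya-Villalta \cite{BEO} replaced it with a convex optimal control problem, in which a piecewise affine penalization selects both at once.

Two observations support their approach. A single waveform tends to reach few targets, and a change of penalization can produce a different solution for the same target. Neither effect is measured in \cite{BEO}, where the description of the solvable set and the minimal number of switches are left open. Both problems are raised again in \cite{BZ}.

Here we ask what happens for a \textit{typical} solvable target. How likely is a given waveform to reach it? How many switches does it need? How different can two of its solutions be? We answer these questions when both coefficients of each of the first $n$ odd harmonics are prescribed, so that $N=2n$, and the target is uniformly distributed on the solvable set. In this setting, our contributions are as follows.
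\begin{enumerate}
\item[1.] For equally spaced levels, all the staircase waveforms with $N$ switches have solvable sets of the same volume. Each one reaches the target with probability exactly $(L-1)^{-N}$.
\item[2.] For any fixed set of levels, the minimal number of switches is $(L-1-o(1))N$ with high probability. Counting equations and unknowns is thus wrong by a factor $L-1$.
\item[3.] With high probability, the set of all the solutions with values in $[-1,1]$ has $L^1$-diameter $N^{-\sigma+o(1)}$, where
\[
\sigma=\tfrac32-\sqrt2=0.0857\ldots
\]
This is our main result.
\item[4.] When the weight of the penalization tends to zero, all the optimal controls of \cite{BEO} lie within this distance of one bi-level signal. If $L\ge3$ and the penalization interpolates $u^2$ and has a unique minimizer, the time spent on the inner levels is $N^{-\sigma+o(1)}$.
\end{enumerate}

Let us comment on the closest earlier work. Prescribing moments of a bounded function is Markov's problem, and its reduction to an interpolation problem in the disc goes back to Akhiezer and Krein \cite{AK}. The solution is unique on the boundary of the moment set, and Lewis \cite{Lewis} quantified this uniqueness for a fixed number of moments. Our result concerns interior points in growing dimension, and it does not follow from their closeness to the boundary (Remark \ref{rem:SHE}). For moments of positive measures, the uniform distribution is known to have independent canonical coordinates \cite{CKS,Lozada}, and such coordinates also describe the circular ensembles \cite{KN}. The volume of the analogous reachable set for a chain of integrators is computed in \cite{HH}, and odd power sums are used to solve single-phase SHM equations in \cite{CCCS}. Theorem \ref{th:volume} combines these ideas, and its first part is essentially classical. We know of no earlier counterpart of Theorems \ref{th:switches} and \ref{th:diameter}. Other borrowed tools are credited where they are used.

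The rest of the paper has four sections. Section \ref{sec:formulation} fixes the notation and formulates the problem. Section \ref{sec:results} states the results, and Section \ref{sec:proofs} proves them. Section \ref{sec:conclusions} gathers conclusions and open questions.

\section{Mathematical formulation of SHM with a random target}\label{sec:formulation}

Let $\mU=\{u_1,\dots,u_L\}$, with $L\ge2$ and $-1=u_1<\dots<u_L=1$, and let $h=\min_k(u_{k+1}-u_k)$. The levels other than $\pm1$ are called \textit{inner}. We denote by $\mA$ the set of measurable functions $u:[0,\pi)\to[-1,1]$, identified when equal almost everywhere and extended by the half-wave symmetry $u(t+\pi)=-u(t)$.

\begin{definition}
A \emph{staircase signal} with $M$ switches is a function equal to $s_m$ on $[\phi_m,\phi_{m+1})$, $0\le m\le M$, where $0=\phi_0<\dots<\phi_{M+1}=\pi$ and $s_{m-1},s_m$ are adjacent elements of $\mU$ for $1\le m\le M$. Its \emph{waveform} is $\mS=(s_0,\dots,s_M)$, and its \emph{switching angles} are $\Phi=(\phi_1,\dots,\phi_M)$.
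\end{definition}

As in \cite{BEO}, a jump at $t=0$ is neither counted nor constrained. Fix $n\ge1$ and $N=2n$. For odd $j$, set
\[
c_j(u)=a_j-ib_j=\frac2\pi\int_0^\pi u(t)e^{-ijt}\,dt,\qquad
F(u)=\big(c_1(u),c_3(u),\dots,c_{2n-1}(u)\big)\in\mathbb C^n\simeq\mathbb R^N.
\]
In the notation of \cite{BEO}, this is the choice $\mathcal E_a=\mathcal E_b=\{1,3,\dots,2n-1\}$, \textit{which is assumed throughout the paper}. The SHM problem with target $\x$ asks for a staircase signal with $F(u)=\x$.

\begin{definition}
The \emph{solvable set} is the convex body $\mR=F(\mA)$. The solvable set $\mR_\mS$ of a waveform consists of the targets reached by staircase signals with that waveform. For $\x\in\mR$, we write $M_\mU(\x)$ for the least number of switches of a staircase solution, and we put
\[
\mA(\x)=\{u\in\mA: F(u)=\x\},\qquad D(\x)=\sup_{u,v\in\mA(\x)}\|u-v\|_{L^1(0,\pi)}.
\]
\end{definition}

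We shall see that every interior point of $\mR$ has a staircase solution. Hence, for every $\mU$, the set $\mR$ coincides up to a null set with the set of targets for which SHM is solvable.

\begin{problem}[SHM with a random target]\label{pb}
Let $\x$ be uniformly distributed on $\mR$, and denote by $\PP$ and $\EE$ the corresponding probability and expectation. Determine $\PP(\x\in\mR_\mS)$, and the behavior of $M_\mU(\x)$ and $D(\x)$ as $N\to\infty$.
\end{problem}

\section{Solutions for a typical target}\label{sec:results}

\subsection{SHM with as many angles as equations}

We begin with the square system, in which $M=N$.

\begin{theorem}\label{th:volume}
The following holds for every $n\ge1$.
\begin{enumerate}
\item[1.] The volume of $\mR$ is $(16/\pi)^n/(2n-1)!!$. Every interior target $\x$ has exactly one bi-level solution $u^\x$ with $N$ switches and waveform $(1,-1,\dots,-1,1)$. Under $\PP$, its switching angles have density proportional to
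\begin{equation}\label{eq:COE}
V(\Phi)=\prod_{1\le l<m\le N}|e^{2i\phi_m}-e^{2i\phi_l}|.
\end{equation}
\item[2.] If the levels are equally spaced, every staircase waveform $\mS$ with $N$ switches satisfies
\[
\PP(\x\in\mR_\mS)=(L-1)^{-N}.
\]
In that case, $\PP(M_\mU\le N)\le L\Big(\dfrac{2\cos(\pi/(L+1))}{L-1}\Big)^N$.
\end{enumerate}
\end{theorem}

Formula \eqref{eq:COE} says that the doubled angles follow Dyson's circular orthogonal ensemble \cite{Dyson}. The last bound is exponentially small for every $L\ge3$. With five levels and all the odd harmonics up to the thirteenth, the waveforms with at most $14$ switches together reach less than $0.005\%$ of the solvable targets.

\subsection{The minimal number of switches}

One can turn $u^\x$ into a staircase solution by breaking each of its jumps into $L-1$ quick steps. For a typical target, this is asymptotically optimal.

\begin{theorem}\label{th:switches}
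Let $\mU$ be any set of levels, and let $\sigma=3/2-\sqrt2$. Then $M_\mU\le(L-1)N$ in the interior of $\mR$, and
\[
\EE M_\mU\ge(L-1)N-C_\mU N^{1-\sigma},
\]
where $C_\mU$ depends only on $\mU$. In particular, $M_\mU/N\to L-1$ in probability.
\end{theorem}

\subsection{Rigidity of the solution set}

The next theorem involves no set of levels, and it covers the solutions produced by any method.

\begin{theorem}\label{th:diameter}
Let $\sigma=3/2-\sqrt2$. There are absolute constants $c,C>0$ such that, for every $N=2n$,
\begin{equation}\label{eq:main}
c\,e^{-C\sqrt{\log N}}\,N^{-\sigma}\le\EE D\le CN^{-\sigma}.
\end{equation}
Moreover, $\PP(t^{-1}\EE D\le D\le t\,\EE D)\ge1-C/t$ for all $t\ge1$. In particular, $\log D/\log N\to-\sigma$ in probability.
\end{theorem}

To apply it to the method of \cite{BEO}, take a convex $\mL\in C([-1,1])$ and $\varepsilon>0$, and let $u_\varepsilon$ be any minimizer in $\mA$ of
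\begin{equation}\label{eq:OCP}
\frac12\|F(u)-\x\|^2+\varepsilon\int_0^\pi\mL(u(t))\,dt.
\end{equation}

\begin{corollary}\label{cor}
Let $\x$ be an interior target. For every such $\mL$,
\[
\limsup_{\varepsilon\to0}\|u_\varepsilon-u^\x\|_{L^1(0,\pi)}\le D(\x).
\]
Suppose in addition that $L\ge3$, that $\mL$ is the piecewise affine interpolant of $u^2$ on $\mU$, and that $\mL$ has a unique minimizer. Then $\mL(0)<1$, and the time $\tau_\varepsilon$ that $u_\varepsilon$ spends on the inner levels satisfies
\[
\frac{1-\mL(0)}2\,D(\x)\le\liminf_{\varepsilon\to0}\tau_\varepsilon\le\limsup_{\varepsilon\to0}\tau_\varepsilon\le\frac{D(\x)}h.
\]
\end{corollary}

\begin{remark}[Harmonic elimination is not typical]\label{rem:SHE}
A uniform point of an $N$-dimensional convex body lies at relative radial distance of order $1/N$ from the boundary. This alone does not make $D$ small. Indeed, convolution with the Fej\'er--Korovkin kernel of degree $N$, which is nonnegative, has mean one and has first Fourier coefficient $\cos\frac{\pi}{N+2}$, shows that $(m,0,\dots,0)\in\mR$ forces $|m|\le1/\cos\frac\pi{N+2}$. So the target $(1,0,\dots,0)$, reached by $\cos t$, is at relative distance $O(N^{-2})$ from the boundary. Nevertheless, formula \eqref{eq:concave} below gives $D\ge2\pi-4$ at this target, for every $N$.
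\end{remark}

\section{Proofs of Theorems \ref{th:volume}, \ref{th:switches} and \ref{th:diameter}}\label{sec:proofs}

In subsections \ref{ss:schur} and \ref{ss:switching}, we introduce coordinates on $\mR$ and an explicit switching function. They give Theorem \ref{th:volume} in subsection \ref{ss:volume}. Subsection \ref{ss:moments} contains moment estimates, from which we obtain the upper bound in \eqref{eq:main} and Theorem \ref{th:switches} in subsections \ref{ss:upper} and \ref{ss:count}. The lower bound is proved in subsection \ref{ss:lower}, and the remaining statements in subsection \ref{ss:end}.

We write $\DD$ for the open unit disc, $\TT$ for its boundary and $\nu$ for the normalized arc length on $\TT$. The constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, never depend on $n$, on the indices or on the points of $\TT$.

\subsection{Schur coordinates}\label{ss:schur}

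A \textit{Schur function} is a holomorphic map $f=\sum_k\hat f(k)z^k$ from $\DD$ to $\overline\DD$. For $u\in\mA$, the real part of $\sum_{j\text{ odd}}c_j(u)z^j$ is the Poisson integral of $u$. The function $\frac4\pi\arctan$ is odd and maps $\DD$ conformally onto the strip $\{|\re w|<1\}$. Hence, by Schwarz's lemma, the relation
\begin{equation}\label{eq:arctan}
\sum_{j\text{ odd}}c_j(u)z^j=\frac4\pi\arctan\big(zf(z^2)\big)
\end{equation}
is a bijection between signals $u\in\mA$ and Schur functions $f$. Comparing coefficients,
\begin{equation}\label{eq:tri1}
c_{2k+1}(u)=\frac4\pi\hat f(k)+\big(\text{a polynomial in }\hat f(0),\dots,\hat f(k-1)\big).
\end{equation}

We recall Schur's algorithm (see \cite[Section 1.3]{Simon}), numbering the parameters backwards. Given $\gamma_1,\dots,\gamma_n\in\DD$ and a Schur function $f_0$, define
\begin{equation}\label{eq:schur}
f_j(z)=\frac{\gamma_j+zf_{j-1}(z)}{1+\overline{\gamma_j}\,zf_{j-1}(z)},\qquad 1\le j\le n.
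\end{equation}
With $\gamma_0=f_0(0)$, one has
\begin{equation}\label{eq:tri2}
\hat f_n(k)=\gamma_{n-k}\prod_{j=n-k+1}^n(1-|\gamma_j|^2)+\big(\text{a smooth function of }\gamma_{n-k+1},\dots,\gamma_n\big),\qquad0\le k\le n.
\end{equation}
Schur's theorem states that $(\gamma_1,\dots,\gamma_n)\mapsto(\hat f_n(0),\dots,\hat f_n(n-1))$ is a bijection from $\DD^n$ onto the interior of the set of the first $n$ coefficients of Schur functions. Moreover, as $f_0$ varies, $f_n$ runs over all the Schur functions with these coefficients.

Thus $\gamma_1,\dots,\gamma_n$ are coordinates on the interior of $\mR$, and $f_0$ parametrizes $\mA(\x)$. By \eqref{eq:tri1} and \eqref{eq:tri2}, the real Jacobian of $(\gamma_1,\dots,\gamma_n)\mapsto\x$ has absolute value
\[
\Big(\frac4\pi\Big)^{2n}\prod_{j=1}^n(1-|\gamma_j|^2)^{2j-2}.
\]
Since $(1-|\gamma|^2)^{2j-2}$ has integral $\pi/(2j-1)$ over $\DD$, we obtain the following.

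\begin{lemma}\label{lem:law}
The volume of $\mR$ is $(16/\pi)^n/(2n-1)!!$. Under $\PP$, the $\gamma_j$ are independent, with densities $\frac{2j-1}\pi(1-|\gamma|^2)^{2j-2}$ on $\DD$. In particular,
\[
\EE|\gamma_j|^2=\frac1{2j},\qquad\EE|\gamma_j|^4=\frac1{j(2j+1)},\qquad\PP\big(|\gamma_j|>\tfrac12\big)=\big(\tfrac34\big)^{2j-1}.
\]
\end{lemma}

\subsection{The switching function}\label{ss:switching}

Fix an interior target $\x$ and $\xi\in\TT$. Let $B_j$ be the functions \eqref{eq:schur} obtained from $f_0\equiv\xi$. Each $B_j$ is a Blaschke product of degree $j$. Set
\[
Q_0=1,\qquad Q_j=\frac{1+\overline{\gamma_j}\,zB_{j-1}}{\sqrt{1-|\gamma_j|^2}}\,Q_{j-1}.
\]
By induction, $Q_j$ is a polynomial of degree at most $j$, without zeros in $\overline\DD$, and
\begin{equation}\label{eq:BQ}
B_j=\xi z^j\,\overline{Q_j}/Q_j\quad\text{on }\TT.
\end{equation}
For $z\in\TT$, we define
\[
p(\gamma,b)=\frac{1-|\gamma|^2}{|1+\bar\gamma b|^2},\qquad g_j(z)=p\big(\gamma_j,zB_{j-1}(z)\big),\qquad G_j(z)=|Q_j(z)|^{-2}=g_1(z)\cdots g_j(z).
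\]
From \eqref{eq:schur}, for $z,w\in\TT$,
\begin{equation}\label{eq:mobius}
|B_j(z)-B_j(w)|=\sqrt{g_j(z)g_j(w)}\;|zB_{j-1}(z)-wB_{j-1}(w)|.
\end{equation}
The argument of a finite Blaschke product $B$ increases along $\TT$ at speed $|B'|$. Hence \eqref{eq:mobius} gives $|B_j'|=g_j(1+|B_{j-1}'|)$ on $\TT$. Writing $e^{it}B_n(e^{2it})=e^{i\Psi(t)}$ with $\Psi$ continuous, we get
\begin{equation}\label{eq:phase}
\Psi'(t)=1+2\sum_{k=0}^{n-1}\frac{G_n(e^{2it})}{G_k(e^{2it})},\qquad\Psi(\pi)-\Psi(0)=(N+1)\pi.
\end{equation}
On $\TT\setminus\{\pm i\}$ we have $\frac4\pi\re\arctan w=\sgn\re w$. So the signal in $\mA(\x)$ associated with $B_n$ is
\[
u_\xi=\sgn\mu,\qquad\text{where}\quad\mu(t)=\frac{\cos\Psi(t)}{G_n(e^{2it})}.
\]

\begin{lemma}\label{lem:slack}
Every $u\in\mA(\x)$ satisfies $\displaystyle\int_0^\pi|\mu|\,|u-u_\xi|\,dt\le4$.
\end{lemma}

\begin{proof}
Let $\Pi=\prod_{j=1}^n(1-|\gamma_j|^2)=Q_n(0)^{-2}$. By \eqref{eq:BQ},
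\[
\mu(t)=\re\Big(\bar\xi e^{-i(2n+1)t}Q_n(e^{2it})^2\Big).
\]
Since $Q_n^2$ has degree at most $2n$, the function $\mu$ equals $\Pi^{-1}\re(\bar\xi e^{-i(2n+1)t})$ plus a combination of the prescribed harmonics. The latter are orthogonal to $u_\xi-u$. If $u$ corresponds to $f_0$, then \eqref{eq:tri1} and \eqref{eq:tri2} give $c_{2n+1}(u_\xi)-c_{2n+1}(u)=\frac4\pi\Pi\,(\xi-f_0(0))$. Therefore
\[
\int_0^\pi|\mu|\,|u-u_\xi|\,dt=\int_0^\pi\mu\,(u_\xi-u)\,dt=2\re\big(1-\bar\xi f_0(0)\big)\le4.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{th:volume}}\label{ss:volume}

For a waveform with $N$ switches and odd $j$,
\begin{equation}\label{eq:angles}
c_j=\frac2{i\pi j}\Big(s_0+s_N+\sum_{m=1}^N(s_m-s_{m-1})e^{-ij\phi_m}\Big).
\end{equation}
The matrix $(e^{ij\phi_m})$, with $j$ odd and $|j|<N$, is a Vandermonde matrix in the $e^{2i\phi_m}$, up to unimodular factors in its columns. Hence the Jacobian of $\Phi\mapsto\x$ has absolute value
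\begin{equation}\label{eq:jac}
K_n\,V(\Phi)\prod_{m=1}^N|s_m-s_{m-1}|>0,
\end{equation}
where $K_n$ depends only on $n$.

We claim that $\Phi\mapsto\x$ is injective when all the jumps have the same size. Suppose that $\Phi$ and $\Phi'$ give the same target. Put $w_m=\sgn(s_m-s_{m-1})e^{-i\phi_m}$, and define $w'_m$ likewise. By \eqref{eq:angles}, the $2N$ numbers $w_1,\dots,w_N,-w_1',\dots,-w_N'$ have vanishing power sums of all odd orders below $N$. By Newton's identities, their elementary symmetric functions $e_k$ vanish for odd $k<N$. As the numbers lie on $\TT$, we have $e_{2N-k}=e_{2N}\overline{e_k}$. Since $N$ is even, it follows that $e_k=0$ for all odd $k$. The list is therefore invariant under a change of sign, and each $-w_m$ belongs to it. The squares $w_m^2$ are distinct, so $-w_m$ is none of the $w_l$. Thus $w_m=w'_l$ for some $l$, which gives $\phi_m=\phi_l'$. This proves the claim.

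Now let $\x$ be interior. The map $\xi\mapsto B_n(1)$ is a M\"obius bijection of $\TT$, so we may choose $\xi$ with $\Psi(0)=-\pi/2$. By \eqref{eq:phase}, $u_\xi$ then has $N$ switches and waveform $(1,-1,\dots,1)$. Together with the claim, \eqref{eq:jac} and Lemma \ref{lem:law}, this proves part 1. It also shows that $\mR$ has volume $2^NK_n\int V\,d\Phi$.

For equally spaced levels, the same change of variables shows that $\mR_\mS$ has volume $h^NK_n\int V\,d\Phi$, where $h=2/(L-1)$. The ratio of the two volumes is $(L-1)^{-N}$. Waveforms with fewer than $N$ switches reach null sets. Those with $N$ switches are the walks of length $N$ on a path with $L$ vertices. Its adjacency matrix has norm $2\cos\frac\pi{L+1}$, so there are at most $L(2\cos\frac\pi{L+1})^N$ of them. This proves part 2.\qed

\subsection{Moment estimates}\label{ss:moments}

From now on, $\xi$ is uniform on $\TT$ and independent of $\x$, and $\mF_j$ is the $\sigma$-algebra generated by $\xi,\gamma_1,\dots,\gamma_j$. We denote by $\PP_0$ and $\EE_0$ the probability and expectation conditioned on the event that $|\gamma_j|\le1/2$ for all $1\le j\le n$. By Lemma \ref{lem:law}, the probability of this event is bounded below uniformly in $n$.

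Under both $\PP$ and $\PP_0$, the $\gamma_j$ are independent and rotation invariant. Hence, for fixed $z\in\TT$, the variable $g_j(z)$ is independent of $\mF_{j-1}$, has the law of $p(\gamma_j,1)$, and has mean one. Set
\[
\kappa(a)=\frac{a(a-1)}2,\qquad q=\sqrt2-1.
\]
The choice of $q$ is dictated by the two identities
\begin{equation}\label{eq:q}
\kappa(q)=-(1+q)\sigma,\qquad\kappa'(q)=q-\tfrac12=-\sigma.
\end{equation}
For $z,w\in\TT$, we write $\beta_j=zB_j(z)\overline{wB_j(w)}$, which is unimodular and $\mF_j$-measurable.

\begin{lemma}\label{lem:moments}
For fixed real $a,a'$,
\begin{equation}\label{eq:onestep}
\EE_0\big[g_j(z)^ag_j(w)^{a'}\,\big|\,\mF_{j-1}\big]=1+\frac{\kappa(a+a')-aa'(1-\re\beta_{j-1})}j+O(j^{-2}).
\end{equation}
Moreover, for $0\le k\le l\le n$,
\begin{equation}\label{eq:moments}
\EE_0\Big(\frac{G_l(z)}{G_k(z)}\Big)^a\asymp\Big(\frac{l+1}{k+1}\Big)^{\kappa(a)}.
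\end{equation}
If $0\le a<2$, then \eqref{eq:moments} also holds with $\EE$ in place of $\EE_0$.
\end{lemma}

\begin{proof}
Let $\varphi$ be smooth on $\{|\gamma|\le1/2\}$. Averaging Taylor's formula over circles and using Lemma \ref{lem:law}, we find
\begin{equation}\label{eq:taylor}
\EE_0\varphi(\gamma_j)=\varphi(0)+\frac{\Delta\varphi(0)}{8j}+O\big(j^{-2}\|\varphi\|_{C^4}\big).
\end{equation}
For $b,b'\in\TT$, the function $\ell=a\log p(\cdot,b)+a'\log p(\cdot,b')$ satisfies
\[
\ell(0)=0,\qquad\Delta\ell(0)=-4(a+a'),\qquad|\nabla\ell(0)|^2=4|ab+a'b'|^2.
\]
Taking $\varphi=e^\ell$ gives \eqref{eq:onestep}. With $a'=0$ we get $\EE_0g_j^a=1+\kappa(a)/j+O(j^{-2})$. These numbers are positive and do not depend on $n$, so \eqref{eq:moments} follows by independence.

Finally, $p(\gamma,1)\le2/|1+\gamma|$, so $p(\cdot,1)^a$ is integrable on $\DD$ for $0\le a<2$. The density of $\gamma_j$ is exponentially small in $j$ on $\{|\gamma|>1/2\}$. Hence $\EE g_j^a$ is finite and has the same expansion.
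\end{proof}

\subsection{Proof of Theorem \ref{th:diameter} -- Part 1: the upper bound}\label{ss:upper}

Multiplying $\xi,\gamma_1,\dots,\gamma_n$ by a common unimodular number preserves their joint law. It multiplies $B_n$ by that number and leaves every $Q_j$ unchanged. Hence, for fixed $t$, the variable $e^{i\Psi(t)}$ is uniform on $\TT$ and independent of $(G_j(e^{2it}))_j$. Since $q<1$, the function $|\cos|^{-q}$ is integrable, and \eqref{eq:q} and \eqref{eq:moments} give
\[
\EE|\mu(t)|^{-q}=C\,\EE G_n^q\le Cn^{-(1+q)\sigma}.
\]
By Markov's inequality, $\PP(|\mu(t)|<n^\sigma)\le Cn^{-\sigma}$. On the other hand, Lemma \ref{lem:slack} yields
\[
\frac{D(\x)}2\le\sup_{u\in\mA(\x)}\|u-u_\xi\|_{L^1}\le2\,\big|\{t\in[0,\pi):|\mu(t)|<n^\sigma\}\big|+4n^{-\sigma}.
\]
Taking expectations, $\EE D\le Cn^{-\sigma}$.\qed

\subsection{Proof of Theorem \ref{th:switches}}\label{ss:count}

Let $\x$ be interior. Replace the jump of $u^\x$ at each $\phi_m$ with $L-1$ steps through consecutive levels, placed at $\phi_m+l\delta$ for $0\le l\le L-2$. The resulting coefficients are smooth functions of $(\Phi,\delta)$, and at $\delta=0$ they are those of the bi-level signal. By \eqref{eq:jac} and the implicit function theorem, for small $\delta>0$ we can adjust $\Phi$ so as to reach $\x$. Thus $M_\mU(\x)\le(L-1)N$.

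For the lower bound, call \textit{pulse} an open interval between two consecutive zeros of $\mu$ in $[0,\pi]$. By \eqref{eq:phase}, there are at least $N$ pulses, and $\Psi'\,dt/\pi$ is a probability measure on each pulse $J$. Jensen's inequality gives
\[
\Big(\frac1\pi\int_J|\mu|\,dt\Big)^{-q}\le\frac1\pi\int_J(\Psi')^{1+q}|\mu|^{-q}\,dt.
\]
We estimate the right-hand side using \eqref{eq:phase}, Minkowski's inequality and \eqref{eq:moments}. Note that $1+2q<2$, that $\kappa(1+2q)-\kappa(q)=\frac32q(1+q)$ and that $\frac32q<1$. With all the $G_k$ evaluated at $e^{2it}$,
\begin{align*}
\big(\EE[\Psi'(t)^{1+q}G_n^q]\big)^{\frac1{1+q}}
&\le2\sum_{k=0}^n\big(\EE G_k^q\;\EE(G_n/G_k)^{1+2q}\big)^{\frac1{1+q}}\\
&\le Cn^{-\sigma}\sum_{k=0}^n\Big(\frac{n+1}{k+1}\Big)^{3q/2}\le Cn^{1-\sigma}.
\end{align*}
Since $e^{i\Psi(t)}$ is uniform and independent of these variables, we deduce that
\[
\EE\sum_J\Big(\int_J|\mu|\,dt\Big)^{-q}\le Cn^{(1-\sigma)(1+q)}.
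\]
Hence the number $K$ of pulses with $\int_J|\mu|\le n^{\sigma-1}$ satisfies $\EE K\le Cn^{1-\sigma}$.

Let $u$ be any staircase solution. We say that $u$ \textit{misses} a pulse if $u\ne u_\xi$ at every point of it, in which case $|u-u_\xi|\ge h$ there. By Lemma \ref{lem:slack}, $u$ misses at most $K'=K+4n^{1-\sigma}/h$ pulses. In each of the others, choose a point where $u=u_\xi$. At least $N-1-2K'$ pairs of adjacent pulses have a chosen point in both members. Between two such points, $u$ travels from one extreme level to the other, and so switches at least $L-1$ times. Therefore $M_\mU(\x)\ge(L-1)(N-1-2K')$, and we conclude by taking expectations. The convergence in probability follows from Markov's inequality applied to $(L-1)N-M_\mU\ge0$.\qed

\subsection{Proof of Theorem \ref{th:diameter} -- Part 2: the lower bound}\label{ss:lower}

We have to construct a solution that stays away from $\pm1$ on a sufficiently large set. Since $D>0$ in the interior of $\mR$, we may assume that $n$ is large. We abbreviate $B=B_n$, $Q=Q_n$ and $G=G_n$. Norms on $\TT$ refer to $\nu$. We write $H^p$ for the Hardy spaces, $H_0^p$ for their subspaces of functions vanishing at the origin, and $P_+$ for the orthogonal projection of $L^2(\TT)$ onto $H^2$. Let
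\[
Tv=Q\,P_+(v/Q),\qquad v\in L^2(\TT).
\]
Our first lemma adapts the argument of Helson and Szeg\H o \cite{HS}.

\begin{lemma}\label{lem:HS}
Let $\eta:\TT\to[0,1/2]$ be measurable, and assume that $\int\eta|Tv|^2\,d\nu\le\frac12\|v\|_2^2$ for all $v\in L^2(\TT)$. Then $D(\x)\ge2\int\eta\,d\nu$.
\end{lemma}

\begin{proof}
Let $\chi\in H_0^1$. Factor it as $\chi=\chi_1\chi_2$, with $\chi_1\in H^2$, $\chi_2\in H^2_0$ and $|\chi_1|^2=|\chi_2|^2=|\chi|$ on $\TT$. Put $v=\chi_1-z^n\overline{B\chi_2}$. By \eqref{eq:BQ},
\[
v/Q=\chi_1/Q-\bar\xi\,\overline{(\chi_2/Q)},
\]
so that $Tv=\chi_1$. Also, $|v|^2=2|\chi|-2\re(\bar z^nB\chi)$. The hypothesis therefore gives
\begin{equation}\label{eq:dual}
\re\int\bar z^nB\chi\,d\nu\le\int(1-\eta)|\chi|\,d\nu\qquad\text{for all }\chi\in H_0^1.
\end{equation}
Recall that the distance from $\varphi\in L^\infty(\TT)$ to $H^\infty$ is attained, and equals the norm of the functional $\chi\mapsto\int\varphi\chi\,d\nu$ on $H^1_0$ \cite[Chapter IV]{Garnett}. Let $\rho$ be the outer function with $|\rho|=1-\eta$. Applying \eqref{eq:dual} to $\chi/\rho$, we see that $\bar z^nB/\rho$ is within distance one of some $\psi\in H^\infty$. Then $f=B-z^n\rho\psi$ satisfies $|f|\le1-\eta$ a.e.\ on $\TT$, and it has the same first $n$ coefficients as $B$. Through \eqref{eq:arctan}, it defines a signal $u\in\mA(\x)$.

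For $w\in\DD$, we have $\tan(2\re\arctan w)=2\re w/(1-|w|^2)$, and so $|\re\arctan w|\le\arctan|w|$. Consequently, for a.e.\ $t$,
\[
|u(t)|\le\frac4\pi\arctan\big(1-\eta(e^{2it})\big)\le1-\frac2\pi\eta(e^{2it}).
\]
Since $|u_\xi|=1$ a.e., we conclude that $D(\x)\ge\|u-u_\xi\|_{L^1(0,\pi)}\ge2\int\eta\,d\nu$.
\end{proof}

We shall build $\eta$ from the $\PP_0$-martingale
\[
Y_j(z)=\frac{G_j(z)^q}{\EE_0G_j(z)^q},\qquad Y=Y_n.
\]
For $r>0$, set
\[
A_r\varphi(z)=\frac1r\int_{|w-z|\le r}\varphi(w)\,d\nu(w).
\]
An arc $\{|w-z|\le r\}$ has measure at most $r$, so $A_r$ is a self-adjoint contraction of $L^2(\TT)$. Let $\mathcal I$ be the set of the integer powers of two in $(n^{-6},8]$, which has $O(\log n)$ elements. For $\Lambda\ge1$, define the set and the event
\begin{align*}
X&=\big\{z\in\TT:\ Y(z)G(z)\le\Lambda\ \text{ and }\ A_rY(z)\,A_rG(z)\le\Lambda\text{ for all }r\in\mathcal I\big\},\\
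\Omega&=\big\{\|Q'\|_\infty\|G\|_1^{1/2}\le n^3\big\}.
\end{align*}

\begin{lemma}\label{lem:weights}
There is an absolute constant $c>0$ such that, on $\Omega$,
\[
D(\x)\ge\frac c{\Lambda\log^2n}\int_XYG\,d\nu.
\]
\end{lemma}

\begin{proof}
Let $\eta=\lambda YG\,{\bf 1}_X$ with $\lambda>0$, so that $\eta\le\lambda\Lambda$. By Cauchy's formula,
\[
Tv(z)-P_+v(z)=\int_\TT\frac{Q(z)/Q(w)-1}{1-\bar wz}\,v(w)\,d\nu(w).
\]
The kernel is bounded by $\|Q'\|_\infty G(w)^{1/2}$. By the Cauchy--Schwarz inequality, the contribution $T_0v$ of the region $|w-z|\le n^{-6}$ satisfies, on $\Omega$,
\[
\|T_0v\|_2\le\|Q'\|_\infty\|G\|_1^{1/2}n^{-3}\|v\|_2\le\|v\|_2.
\]
Outside this region, $r/2<|w-z|\le r$ for some $r\in\mathcal I$ with $r\le2$. Hence
\begin{equation}\label{eq:split}
|Tv|\le|P_+v|+|T_0v|+2\sum_{r\in\mathcal I,\ r\le2}\Big(A_r|v|+|Q|\,A_r|v/Q|\Big).
\end{equation}
Each of $P_+v$, $T_0v$ and $A_r|v|$ has norm at most $\sqrt{\lambda\Lambda}\,\|v\|_2$ in $L^2(\eta\,d\nu)$. For the remaining terms, we use $(A_r|v/Q|)^2\le A_rG\cdot A_r(|v|^2)$ to get
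\[
\int\eta\,|Q|^2(A_r|v/Q|)^2\,d\nu\le\lambda\int|v|^2\,A_r\big({\bf 1}_XY\,A_rG\big)\,d\nu.
\]
The function $A_r({\bf 1}_XYA_rG)$ vanishes at $w$ unless $|w-z_0|\le r$ for some $z_0\in X$. In that case, $A_rG(z)\le4A_{4r}G(z_0)$ whenever $|z-w|\le r$, and $A_rY(w)\le4A_{4r}Y(z_0)$. Since $4r\in\mathcal I$, the function is at most $16\Lambda$.

Summing in \eqref{eq:split}, we obtain $\int\eta|Tv|^2d\nu\le C\lambda\Lambda(\log n)^2\|v\|_2^2$. We conclude by Lemma \ref{lem:HS}, with $\lambda=c/(\Lambda\log^2n)$ and $c$ small.
\end{proof}

It remains to show that $X$ carries enough mass. For slightly different laws of the $\gamma_j$, the measures $G_j\,d\nu$ approximate a normalized Gaussian multiplicative chaos \cite{CN}. We borrow two methods from that subject, without needing its theorems: summation by parts in the relative phase (compare \cite{CMN}), and the change of measure of Kahane and Peyri\`ere \cite{KP}.

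\begin{lemma}\label{lem:twopoint}
Let $z,w\in\TT$, $\theta=|z-w|>0$ and $1\le k\le n$.
\begin{enumerate}
\item[1.] If $W_j$ denotes either $Y_j$ or $G_j$, then
\[
\EE_0\Big[\frac{Y_n(z)}{Y_k(z)}\,\frac{W_n(w)}{W_k(w)}\,\Big|\,\mF_k\Big]\le C\big(1+(k\theta)^{-q}\big).
\]
\item[2.] If $k\theta\le9$, then $\EE_0\big[Y_k(z)G_k(w)/G_k(z)\big]\le C$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. We have $W_j=G_j^a/\EE_0G_j^a$, with $a=q$ or $a=1$. Let $\zeta=z\bar w$, so that $|1-\zeta|=\theta$. For $j\ge k$, put
\[
Z_j=\frac{Y_j(z)W_j(w)}{Y_k(z)W_k(w)},\qquad m_j=\EE_0[Z_j\mid\mF_k],\qquad y_j=\EE_0[Z_j\beta_j\mid\mF_k].
\]
Then $m_k=1$ and $|y_j|\le m_j$. Given $\mF_{j-1}$, the variable $\beta_j$ is a smooth function of $\gamma_j$, with uniformly bounded derivatives, and it equals $\zeta\beta_{j-1}$ at $\gamma_j=0$. Using $\kappa(q+a)=\kappa(q)+\kappa(a)+qa$, we deduce from \eqref{eq:onestep} and \eqref{eq:taylor} that
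\begin{equation}\label{eq:rec}
m_j=m_{j-1}+\frac{qa}j\re y_{j-1}+O(j^{-2})m_{j-1},\qquad y_j=\zeta y_{j-1}+O(j^{-1})m_{j-1}.
\end{equation}
The first relation gives $m_j\le C(j/k)^q$. This is the required bound up to the index $j_0=\max\{k,\lceil2/\theta\rceil\}$. For $j\ge j_0$, let
\[
\widetilde m_j=m_j+\frac{qa}j\re\frac{y_j}{1-\zeta}.
\]
Then $|\widetilde m_j-m_j|\le m_j/2$. Since $1+\zeta/(1-\zeta)=1/(1-\zeta)$, the leading terms in \eqref{eq:rec} cancel, and
\[
\widetilde m_j-\widetilde m_{j-1}=O\big(j^{-2}\theta^{-1}\big)m_{j-1},\qquad j>j_0.
\]
As $\sum_{j>j_0}j^{-2}\theta^{-1}\le1$, we get $m_n\le Cm_{j_0}$ when $n>j_0$.

2. Now put $Z_j=Y_j(z)G_j(w)/G_j(z)$ and $d_j=|1-\beta_j|$, and redefine $m_j=\EE_0Z_j$ and $y_j=\EE_0[Z_jd_j]$. Then $m_0=1$ and $y_0=\theta$. Since $1-\re\beta_j\le d_j$, formula \eqref{eq:onestep} with $(a,a')=(q-1,1)$ gives
\begin{equation}\label{eq:rec2}
m_j\le(1+Cj^{-2})m_{j-1}+y_{j-1}/j.
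\end{equation}
By \eqref{eq:mobius}, $d_j\le\theta+d_{j-1}\sqrt{g_j(z)g_j(w)}$. We apply \eqref{eq:onestep} again, with $(a,a')=(q-\frac12,\frac32)$. Since $\kappa(q+1)-\kappa(q)+2|aa'|=q+3\sigma<3/4$, we obtain
\[
y_j\le\theta m_j+\Big(1+\frac3{4j}+\frac C{j^2}\Big)y_{j-1}.
\]
Let $m_j^*=\max_{l\le j}m_l$. Iterating the last inequality,
\[
y_j\le C\theta m_j^*\sum_{l=0}^j\Big(\frac{j+1}{l+1}\Big)^{3/4}\le C\theta(j+1)m_j^*.
\]
Then \eqref{eq:rec2} gives $m_j^*\le(1+Cj^{-2}+C\theta)m_{j-1}^*$, and so $m_k\le Ce^{Ck\theta}$, which is bounded for $k\theta\le9$.
\end{proof}

\begin{proof}[Proof of the lower bound in \eqref{eq:main}]
Fix $z\in\TT$, and define a probability by $d\PP_z=Y(z)\,d\PP_0$, with expectation $\EE_z$. Under $\PP_z$, the $g_j(z)$ are still independent. Applying \eqref{eq:taylor} to $p^q\log p$ and to $p^q\log^2p$, and recalling \eqref{eq:q}, we find
\[
\EE_z\log g_j(z)=-\frac\sigma j+O(j^{-2}),\qquad\EE_z\log^2g_j(z)=O(j^{-1}).
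\]
By Kolmogorov's maximal inequality, with $\PP_z$-probability at least $3/4$,
\begin{equation}\label{eq:path}
\big|\log\big(k^\sigma G_k(z)\big)\big|\le C\sqrt{\log n}\qquad\text{for all }1\le k\le n.
\end{equation}
By \eqref{eq:q} and \eqref{eq:moments}, $Y_kG_k\asymp(k^\sigma G_k)^{1+q}$. Hence \eqref{eq:path} implies
\begin{equation}\label{eq:product}
Y_k(z)G_k(z)\le e^{C\sqrt{\log n}}\qquad\text{for all }1\le k\le n.
\end{equation}

For $r\in\mathcal I$, take $k=k(r)=\min\{n,\lceil1/r\rceil\}$, so that $kr\le9$. We claim that
\begin{equation}\label{eq:averages}
\EE_z\frac{A_rY(z)}{Y_k(z)}\le C,\qquad\EE_z\frac{A_rG(z)}{G_k(z)}\le C.
\end{equation}
Indeed, let $0<\theta=|w-z|\le r$. Put $R(\theta)=1+(k\theta)^{-q}$ if $k<n$, and $R(\theta)=1$ if $k=n$. Conditioning on $\mF_k$ and using Lemma \ref{lem:twopoint}, we have
\begin{align*}
\EE_z\frac{Y(w)}{Y_k(z)}&\le CR(\theta)\,\EE_0Y_k(w)=CR(\theta),\\
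\EE_z\frac{G(w)}{G_k(z)}&\le CR(\theta)\,\EE_0\Big[Y_k(z)\frac{G_k(w)}{G_k(z)}\Big]\le CR(\theta).
\end{align*}
If $k<n$, then $kr\ge1$. Since $q<1$, integration in $w$ gives \eqref{eq:averages} in both cases. By Markov's inequality and a union bound, with $\PP_z$-probability $1-O(1/\log n)$,
\begin{equation}\label{eq:good}
A_rY(z)\le Y_{k(r)}(z)\log^2n\quad\text{and}\quad A_rG(z)\le G_{k(r)}(z)\log^2n\qquad\text{for all }r\in\mathcal I.
\end{equation}

Next, $\|Q'\|_\infty\le n^{3/2}\|Q\|_2$. We have $\EE_0\|G\|_1=1$, while \eqref{eq:moments} gives $\EE_0\|Q\|_2^2\le Cn$ and $\EE_0Y(z)^2\le Cn^{q^2}$. By the Cauchy--Schwarz and Markov inequalities,
\[
\PP_0(\Omega^c)\le C/n,\qquad\PP_z(\Omega^c)\le Cn^{(q^2-1)/2}.
\]

Thus, for large $n$ and uniformly in $z$, the events \eqref{eq:path}, \eqref{eq:good} and $\Omega$ hold together with $\PP_z$-probability at least $1/2$. Choose $\Lambda=e^{C_1\sqrt{\log n}}$, with $C_1$ a large constant. On these events, \eqref{eq:product} and \eqref{eq:good} show that $z\in X$, and \eqref{eq:path} shows that $G(z)\ge n^{-\sigma}e^{-C\sqrt{\log n}}$. By Lemma \ref{lem:weights} and Fubini's theorem,
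\[
\EE D\ge c\,\EE_0D\ge\frac c{\Lambda\log^2n}\int_\TT\EE_z\big[G(z)\,{\bf 1}_{\Omega\cap\{z\in X\}}\big]\,d\nu(z)\ge c\,n^{-\sigma}e^{-C\sqrt{\log n}}.\qedhere
\]
\end{proof}

\subsection{Typical values and optimal controls}\label{ss:end}

\begin{proof}[End of the proof of Theorem \ref{th:diameter}]
We first show that
\begin{equation}\label{eq:concave}
D(\x)=2\sup_{u\in\mA(\x)}\int_0^\pi(1-|u|)\,dt.
\end{equation}
If $u,v\in\mA(\x)$, then $(u+v)/2\in\mA(\x)$ and $|u-v|\le2-|u+v|$, which gives one inequality. Conversely, let $u\in\mA(\x)$. By \cite{HR}, any finite family of integrable functions on an interval is orthogonal to some function with values $\pm1$. So there is such a function $s$ with $F(s(1-|u|))=0$. The signals $u\pm s(1-|u|)$ belong to $\mA(\x)$, and this gives the other inequality.

By \eqref{eq:concave}, $D$ is concave on $\mR$. The Brunn--Minkowski inequality then shows that $\varphi(t)=\PP(D\ge t\,\EE D)$ is log-concave on $[0,\infty)$. We have $\varphi(0)=1$ and, by Markov's inequality, $\varphi(t)\le1/t$. Log-concavity gives $\varphi(t)\le2^{-t/2}$ for $t\ge2$, whence $\EE D^2\le C(\EE D)^2$. The Paley--Zygmund inequality yields $\varphi(1/2)\ge c$. Using log-concavity once more, $\varphi(1/t)\ge c^{2/t}\ge1-C/t$ for $t\ge2$. The bounds on $\varphi(t)$ and $\varphi(1/t)$ prove the stated estimate, after enlarging $C$. Together with \eqref{eq:main}, it implies the convergence in probability.
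\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Comparing $u_\varepsilon$ with any $v\in\mA(\x)$ in \eqref{eq:OCP}, we see that $F(u_\varepsilon)\to\x$ as $\varepsilon\to0$, and that $\int\mL(u_\varepsilon)\le\int\mL(v)$. Hence every weak-$*$ limit point of $u_\varepsilon$ belongs to $\mA(\x)$. The set $\mA$ is weak-$*$ compact, and the functional $u\mapsto\|u-u^\x\|_{L^1}=\int_0^\pi(1-uu^\x)\,dt$ is weak-$*$ continuous on it. This proves the first statement.

Under the additional hypotheses, $u_\varepsilon$ takes values in $\mU$, by the multilevel theorem of \cite{BEO}. So $h\tau_\varepsilon\le\|u_\varepsilon-u^\x\|_{L^1}$, which gives the upper bound. The function $1-\mL$ is concave, takes values in $[0,1]$, and vanishes exactly at $\pm1$. In particular, $1-\mL(s)\ge(1-\mL(0))(1-|s|)$. For every $v\in\mA(\x)$, we therefore have
\[
\tau_\varepsilon\ge\int_0^\pi(1-\mL(u_\varepsilon))\,dt\ge\int_0^\pi(1-\mL(v))\,dt\ge(1-\mL(0))\int_0^\pi(1-|v|)\,dt,
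\]
and \eqref{eq:concave} completes the proof.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

We have studied Problem \ref{pb} for the first $n$ odd harmonics. The results put numbers on two features of SHM discussed in \cite{BEO}.
\begin{itemize}
\item[1.] \textit{Choice of the waveform}: for equally spaced levels, all the staircase waveforms with $N$ switches cover the same volume. For any levels, most targets need about $(L-1)N$ switches.
\item[2.] \textit{Choice of the penalization}: for most targets, and in the limit $\varepsilon\to0$, it changes the signal by $O(N^{-\sigma})$ in $L^1$. This limitation comes from the target itself and applies to every method.
\end{itemize}
Since $\sigma$ is small, the rigidity sets in slowly. It is a property of the bulk of the solvable set, and it fails for the elimination target of Remark \ref{rem:SHE}. We have not settled the following questions.
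\begin{itemize}
\item[1.] \textbf{Other frequency sets.} Schur coordinates require consecutive odd harmonics. We do not know whether $D$ tends to zero when the multiples of three are left free, as in three-phase converters.
\item[2.] \textbf{The second term in the number of switches.} Theorem \ref{th:switches} bounds the expected saving by $O(N^{1-\sigma})$. We have not shown that this exponent is sharp for $L\ge3$.
\item[3.] \textbf{Finer asymptotics of the diameter.} It remains to close the subpolynomial gap in \eqref{eq:main}, and to decide whether $D/\EE D$ converges in law.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{AK}
{\sc Akhiezer, N.~I. and Krein, M.~G.}
{\em Some questions in the theory of moments}. American Mathematical Society, 1962.

\bibitem{BEO}
{\sc Biccari, U., Esteve-Yag\"ue, C. and Oroya-Villalta, D.~J.}
Multilevel Selective Harmonic Modulation via optimal control. arXiv:2103.10266 (2021).

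\bibitem{BZ}
{\sc Biccari, U. and Zuazua, E.}
Multilevel Selective Harmonic Modulation by duality. arXiv:2112.10443 (2021).

\bibitem{CKS}
{\sc Chang, F.-C., Kemperman, J.~H.~B. and Studden, W.~J.}
A normal limit theorem for moment sequences. {\em Ann. Probab.}, 21 (1993), 1295-1309.

\bibitem{CMN}
{\sc Chhaibi, R., Madaule, T. and Najnudel, J.}
On the maximum of the C$\beta$E field. {\em Duke Math. J.}, 167 (2018), 2243-2345.

\bibitem{CN}
{\sc Chhaibi, R. and Najnudel, J.}
On the circle, $GMC^\gamma=\varprojlim C\beta E_n$ for $\gamma=\sqrt{2/\beta}$, $(\gamma\le1)$. arXiv:1904.00578 (2019).

\bibitem{CCCS}
{\sc Czarkowski, D., Chudnovsky, D.~V., Chudnovsky, G.~V. and Selesnick, I.~W.}
Solving the optimal PWM problem for single-phase inverters. {\em IEEE Trans. Circuits Syst. I}, 49 (2002), 465-475.

\bibitem{Dyson}
{\sc Dyson, F.~J.}
Statistical theory of the energy levels of complex systems. I. {\em J. Math. Phys.}, 3 (1962), 140-156.

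\bibitem{Garnett}
{\sc Garnett, J.~B.}
{\em Bounded analytic functions}. Academic Press, 1981.

\bibitem{HH}
{\sc Haddad, S. and Halder, A.}
The curious case of integrator reach sets, Part I: basic theory. arXiv:2102.11423 (2021).

\bibitem{HS}
{\sc Helson, H. and Szeg\H o, G.}
A problem in prediction theory. {\em Ann. Mat. Pura Appl.}, 51 (1960), 107-138.

\bibitem{HR}
{\sc Hobby, C.~R. and Rice, J.~R.}
A moment problem in $L_1$ approximation. {\em Proc. Amer. Math. Soc.}, 16 (1965), 665-670.

\bibitem{KP}
{\sc Kahane, J.-P. and Peyri\`ere, J.}
Sur certaines martingales de Benoit Mandelbrot. {\em Adv. Math.}, 22 (1976), 131-145.

\bibitem{KN}
{\sc Killip, R. and Nenciu, I.}
Matrix models for circular ensembles. {\em Int. Math. Res. Not.}, 2004.50 (2004), 2665-2701.

\bibitem{Lewis}
{\sc Lewis, A.~S.}
Superresolution in the Markov moment problem. {\em J. Math. Anal. Appl.}, 197 (1996), 774-780.

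\bibitem{Lozada}
{\sc Lozada-Chang, L.-V.}
Large deviations on moment spaces. {\em Electron. J. Probab.}, 10 (2005), 662-690.

\bibitem{Simon}
{\sc Simon, B.}
{\em Orthogonal polynomials on the unit circle. Part 1: classical theory}. American Mathematical Society, 2005.

\end{thebibliography}
\end{document}
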